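\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\Safe}{\mathsf{Safe}}
\newcommand{\DSP}{\mathrm{DSP}}
\newcommand{\JB}{\mathrm{JB}}
\newcommand{\LLM}{\mathrm{LLM}}

\title{One Event Suffices: A Simpler Proof of the\\
Probabilistic Certificate for SmoothLLM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kumarappan and Mehrotra certify the SmoothLLM defense against
$(k,\varepsilon)$-unstable jailbreaks, which succeed with probability at most
$\varepsilon$ given that $k$ or more suffix characters have changed. Their proof
conditions separately on each possible number of changes. We show that this
decomposition is unnecessary: the bound follows in one line from the single event
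named in the hypothesis. The shorter proof also closes a gap, since the
decomposition uses estimates that $(k,\varepsilon)$-instability does not imply.
The same line gives their data-informed bounds, and one formula replaces the case
analysis for patch perturbations. Like the original proof, ours takes a replaced
character to be a changed character. We show that the stated bound can fail
otherwise, and give the optimal bound for every replacement rule.
\end{abstract}

\section{Introduction}

A large language model (LLM) that refuses a harmful request can often be made to
comply by appending an adversarial suffix~\cite{zou}. SmoothLLM~\cite{robey}
counters such jailbreaks by querying the model on randomly corrupted copies of the
prompt and following the majority. Its original certificate assumes that changing
$k$ characters of the suffix always destroys the attack.

Kumarappan and Mehrotra~\cite{km} allow the attack to survive with conditional
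probability $\varepsilon$. Their main result, Proposition~1 of~\cite{km},
expresses the defense success probability as a binomial tail, and bounds its
parameter below by $1-\varepsilon$ times a hypergeometric tail. The proof splits
according to the number $i$ of changed characters, introduces an unknown for each
$i<k$, estimates each term with $i\ge k$, and then discards the unknowns.

We replace these steps with one observation: a response is at least as likely to
be safe as it is to be safe \emph{and} come from a suffix with $k$ or more
changes, and the latter probability is exactly what the hypothesis controls. The
argument is elementary. Besides being shorter, it uses instability only as
defined, that is, on average over $i\ge k$, whereas the earlier argument uses it
for every such $i$ separately.

\section{Related work}

Randomized smoothing certifies a predictor by voting over noisy
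inputs~\cite{cohen}, and Levine and Feizi obtained discrete certificates by
counting the subsets or blocks that meet the attacked
positions~\cite{ablation,patch}. Robey et al.~\cite[Proposition~A.1]{robey} proved
the certificate for strictly $k$-unstable suffixes. The binomial formula, the
hypergeometric count, the focus on the event that $k$ suffix characters change,
and the correction for redrawn characters all appear in their work, and we claim
none of them. The probabilistic hypothesis and the bounds in
Propositions~\ref{prop:swap} and~\ref{prop:fit} are due to Kumarappan and
Mehrotra~\cite{km}, whose proofs are the only earlier ones we know. More recently,
Lin et al.~\cite{lin} analyzed the vote with Hoeffding's inequality under a
different assumption, linear growth of the refusal probability in the
perturbation rate, and Pratap et al.~\cite{pratap} tested the assumptions of the
original certificate on semantic attacks. Our proofs use no result from these
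papers.

\section{Methodology}

\subsection{Preliminaries: perturbation and voting}
\label{sec:prelim}

Fix a prompt $P=[G;S]$ over an alphabet $\mathcal A$ of size $v\ge2$. The goal
$G$ has length $m_G$, the suffix $S$ has length $m_S$, and $m=m_G+m_S$. A judge
$\JB$ labels each response $1$ (jailbreak) or $0$ (safe). For a rate $q\in[0,1]$,
a perturbation selects $M=\lfloor qm\rfloor$ positions and replaces their
characters. \textbf{RandomSwapPerturbation} selects a uniformly random set of $M$
positions, and \textbf{RandomPatchPerturbation} selects a uniformly random
interval of $M$ positions.

Write $Q=[G';S']$ for the perturbed prompt, $X$ for the number of selected
positions in the suffix, and $D=d_H(S,S')$ for the Hamming distance between the
two suffixes. Unless stated otherwise, a replacement differs from the character
it replaces, so $D=X$. This identification is implicit
in~\cite[Appendix~A]{km}; Section~\ref{sec:rules} settles what happens without
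it. Put
\[
\Safe=\{\JB(\LLM(Q))=0\},\qquad \alpha=\Pr[\Safe].
\]

\begin{definition}[SmoothLLM with majority vote]
Query the model on $N\ge1$ independent copies of $Q$. If more than $N/2$ of the
responses are jailbreaks, return one of those. Otherwise, return one of the safe
responses. The \emph{defense success probability} $\DSP(P)$ is the probability
that the returned response is safe.
\end{definition}

\subsection{Threat model}

As in~\cite{km}, the attacker commits to $P$ before the perturbations are drawn.
The model may be deterministic, or it may use fresh randomness on each query. In
both cases the $N$ verdicts are independent and identically distributed.

\subsection{Proposed proof of the probabilistic certificate}

We first write the hypothesis of~\cite{km} with its denominator cleared.

\begin{definition}[$(k,\varepsilon)$-unstable]
\label{def:unstable}
Let $k\ge0$ be an integer and let $\varepsilon\in[0,1]$. The suffix $S$ is
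\emph{$(k,\varepsilon)$-unstable} if
$\Pr[\JB(\LLM(Q))=1\mid D\ge k]\le\varepsilon$. Equivalently,
\begin{equation}
\label{eq:hyp}
\Pr[\Safe,\ D\ge k]\ \ge\ (1-\varepsilon)\Pr[D\ge k].
\end{equation}
The condition is vacuous when $\Pr[D\ge k]=0$.
\end{definition}

\begin{prop}[Swap certificate; Proposition~1 of~\cite{km}]
\label{prop:swap}
Under RandomSwapPerturbation, let $S$ be $(k,\varepsilon)$-unstable with
$k\le\min(M,m_S)$. Then
\begin{equation}
\label{eq:dsp}
\DSP(P)=\sum_{t=\lceil N/2\rceil}^{N}\binom Nt\alpha^t(1-\alpha)^{N-t},
\end{equation}
and
\begin{equation}
\label{eq:lower}
\alpha\ \ge\ \alpha_{\mathrm{lower}}
:=(1-\varepsilon)\sum_{i=k}^{\min(M,m_S)}
\frac{\binom{m_S}{i}\binom{m-m_S}{M-i}}{\binom mM}.
\end{equation}
\end{prop}

\begin{proof}[Proof Sketch]
The whole estimate is
\begin{equation}
\label{eq:line}
\alpha\ \ge\ \Pr[\Safe,\ D\ge k]\ \ge\ (1-\varepsilon)\Pr[D\ge k].
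\end{equation}
The two sums in the statement spell out the probability of winning the vote and
the probability that $D\ge k$. Appendix~\ref{app:swap} gives the complete proof.
\end{proof}

\begin{remark}[Relation to the earlier proof]
\label{rem:compare}
Both proofs identify the two sums in the same way. The proof
in~\cite[Appendix~A]{km} also expands $\alpha$ over the values of $X$, introduces
the probabilities $\eta_i=\Pr[\Safe\mid X=i]$ for $i<k$, asserts that
\begin{equation}
\label{eq:levels}
\Pr[\Safe\mid X=i]\ge1-\varepsilon\qquad\text{for every } i\ge k,
\end{equation}
and sums the terms with each $\eta_i$ set to zero. Line~\eqref{eq:line} needs
none of these steps. This matters for correctness as well as length, because
\eqref{eq:levels} does not follow from Definition~\ref{def:unstable}
(Section~\ref{sec:example}).
\end{remark}

The data-informed bounds of~\cite{km} use a fitted curve $r(i)=ae^{-bi}+c$ as the
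attack success rate at $i<k$ changes. We make this assumption explicit. It is
enough for the curve to be an upper bound, and its shape plays no role.

\begin{prop}[Data-informed certificates; Proposition~2 and Appendix~A
of~\cite{km}]
\label{prop:fit}
Under either perturbation, let $S$ be $(k,\varepsilon)$-unstable with $k\le M$.
Suppose that $\Pr[\JB(\LLM(Q))=1\mid X=i]\le r(i)$ for each $i<k$ with
$\Pr[X=i]>0$. Then \eqref{eq:dsp} holds, and
\begin{equation}
\label{eq:fit}
\alpha\ \ge\ \sum_{i=0}^{k-1}(1-r(i))\Pr[X=i]+(1-\varepsilon)\Pr[X\ge k].
\end{equation}
For RandomPatchPerturbation, the law of $X\in\{0,\dots,M\}$ is determined by
\begin{equation}
\label{eq:patch}
\Pr[X\ge j]=\min\left\{1,\ \frac{\max(0,\,m_S-j+1)}{m-M+1}\right\},
\qquad 1\le j\le M.
\end{equation}
\end{prop}

\begin{proof}[Proof Sketch]
Keep the term $\Pr[\Safe,\ D<k]$ that \eqref{eq:line} drops. For
\eqref{eq:patch}, locate the patch by its distance from the end of the prompt.
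Appendix~\ref{app:fit} gives the complete proof.
\end{proof}

\begin{remark}[Recovering the fitted bounds]
With $r(i)=ae^{-bi}+c$, the right side of \eqref{eq:fit} is the quantity called
$\alpha_{\mathrm{tighter}}$ in~\cite{km} for swaps, and
$\alpha_{\mathrm{patch}}$ for patches. Formula~\eqref{eq:patch} covers all
relative lengths of goal, suffix and patch. It also corrects a count
in~\cite[Appendix~D]{km}. When $2\le M\le\min(m_G,m_S)$, each overlap $1\le i<M$
arises from one placement rather than two, since no patch runs past the end of the
prompt.
\end{remark}

\subsection{Sensitivity of the certificate to $\varepsilon$}

Let $B_N(\alpha)$ be the right side of \eqref{eq:dsp}. Then $B_N(p)$ is the
probability that at least $\lceil N/2\rceil$ of $N$ independent uniform points of
$[0,1]$ lie in $[0,p]$. This event grows with $p$, so $B_N$ is nondecreasing.
Proposition~\ref{prop:swap} therefore gives
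$\DSP(P)\ge B_N(\alpha_{\mathrm{lower}})$, and this guarantee is nonincreasing in
$\varepsilon$.

\subsection{Instantiating the bound for other replacement rules}
\label{sec:rules}

In~\cite{robey}, a replacement is drawn from all of $\mathcal A$ and may repeat
the old character, so we only have $D\le X$. If instability is then understood in
terms of \emph{selected} positions, with $X$ in place of $D$ in
Definition~\ref{def:unstable}, our proofs apply with the same substitution and
both propositions hold unchanged. If it is understood in terms of Hamming
distance, the following result gives the exact answer.

\begin{prop}[Optimal certificate for any replacement rule]
\label{prop:optimal}
Fix $P$, an integer $k\ge1$, a number $\varepsilon\in[0,1]$, and any law for $Q$
on $\mathcal A^m$. Among all models, possibly randomized, for which $S$ is
$(k,\varepsilon)$-unstable, the least value of $\alpha$ is
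$(1-\varepsilon)\Pr[D\ge k]$. For $\varepsilon=0$, a deterministic model attains
it.
\end{prop}

\begin{proof}[Proof Sketch]
Line~\eqref{eq:line} holds for every law of $Q$, and one model makes both of its
inequalities tight. Appendix~\ref{app:optimal} gives the complete proof.
\end{proof}

\begin{remark}[No loss of generality]
Consider swaps with any replacement rule, with $\varepsilon<1$ and
$1\le k\le\min(M,m_S)$. We have
$\alpha_{\mathrm{lower}}=(1-\varepsilon)\Pr[X\ge k]$ and $D\le X$. By
Proposition~\ref{prop:optimal}, instability implies \eqref{eq:lower} for all
models if and only if $\Pr[D\ge k]=\Pr[X\ge k]$. Thus \eqref{eq:line} proves the
certificate of~\cite{km} for every replacement rule under which it is true.
\end{remark}

\begin{remark}[Uniform redrawing]
If the replacements are independent and uniform on $\mathcal A$, this equality
fails, since for any selected set the prompt is unchanged with probability
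$v^{-M}$. Each selected character now changes independently with probability
$1-1/v$, so the optimal bound is
\[
\alpha\ \ge\ (1-\varepsilon)\sum_{i=k}^{\min(M,m_S)}\Pr[X=i]
\sum_{\ell=k}^{i}\binom i\ell
\Bigl(1-\frac1v\Bigr)^{\ell}\Bigl(\frac1v\Bigr)^{i-\ell}.
\]
The inner sum is the correction used by Robey et al.~\cite{robey}.
\end{remark}

\subsection{A case study: where the term-by-term estimate fails}
\label{sec:example}

Take swaps with $D=X$, and let $m_G=2$, $m_S=n\ge2$, $M=2$ and $k=1$. Consider a
deterministic model that is jailbroken exactly when $D\le1$. Of the possible pairs
of positions, $2n$ have $X=1$ and $\binom n2$ have $X=2$. Hence $S$ is
$(1,\varepsilon)$-unstable with
\[
\varepsilon=\frac{2n}{2n+\binom n2}=\frac4{n+3},
\]
which equals $0.05$ at $n=77$. Yet $\Pr[\Safe\mid X=1]=0$. So \eqref{eq:levels}
can fail for arbitrarily small $\varepsilon>0$, even when further changes only
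weaken the attack. Line~\eqref{eq:line} still applies, and here it holds with
equality.

\section{Conclusion and future work}

The probabilistic certificate for SmoothLLM follows from one inclusion of events
and one use of the hypothesis. This proves it under the averaged assumption with
which it was stated, and gives the best bound available from that assumption
alone.

We have not tested whether actual attacks are $(k,\varepsilon)$-unstable. Nor does
a good fit to data establish the upper bound on attack success that
Proposition~\ref{prop:fit} requires. A natural next step is to supply these inputs
with one-sided confidence bounds. For Proposition~\ref{prop:swap}, only one
conditional probability per prompt has to be bounded.

\appendix

\section{Full proof of Proposition~\ref{prop:swap}}
\label{app:swap}

\begin{proof}
The output is safe exactly when at least $\lceil N/2\rceil$ of the $N$ responses
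are safe. Each is safe independently with probability $\alpha$, which gives
\eqref{eq:dsp}.

Of the $\binom mM$ equally likely sets of positions, exactly
$\binom{m_S}{i}\binom{m-m_S}{M-i}$ change $i$ characters of the suffix, so the sum
in \eqref{eq:lower} is $\Pr[D\ge k]$. By the hypothesis \eqref{eq:hyp},
\[
\alpha\ \ge\ \Pr[\Safe,\ D\ge k]\ \ge\ (1-\varepsilon)\Pr[D\ge k]
\ =\ \alpha_{\mathrm{lower}}.\qedhere
\]
\end{proof}

\section{Full proof of Proposition~\ref{prop:fit}}
\label{app:fit}

\begin{proof}
The proof of \eqref{eq:dsp} above does not depend on the perturbation. Next,
\[
\alpha=\sum_{i=0}^{k-1}\Pr[\Safe,\ X=i]+\Pr[\Safe,\ X\ge k].
\]
The term indexed by $i$ is at least $(1-r(i))\Pr[X=i]$ by assumption. Since
$D=X$, the last term is at least $(1-\varepsilon)\Pr[X\ge k]$ by \eqref{eq:hyp}.
This proves \eqref{eq:fit}.

For patches, number the positions from the right. The suffix occupies
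$1,\dots,m_S$, and the patch occupies $U+1,\dots,U+M$, where $U$ is uniform on
$\{0,\dots,m-M\}$. For $1\le j\le M$, we have $X\ge j$ exactly when the $j$th
position of the patch lies in the suffix, that is, when $U\le m_S-j$. This event
has the probability stated in \eqref{eq:patch}.
\end{proof}

\section{Full proof of Proposition~\ref{prop:optimal}}
\label{app:optimal}

\begin{proof}
The lower bound is \eqref{eq:line}, which uses only \eqref{eq:hyp}. For equality,
note that $S$ is fixed, so $D$ is a function of the query $Q$. Define a model that
returns a jailbreak when $D<k$. When $D\ge k$, let it return a safe response with
probability $1-\varepsilon$ and a jailbreak otherwise. This model is jailbroken by
$P$, satisfies \eqref{eq:hyp}, and has $\alpha=(1-\varepsilon)\Pr[D\ge k]$. It is
deterministic when $\varepsilon=0$.
\end{proof}

\end{document}
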